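\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Req}{\mathcal{C}}
\newcommand{\back}{\mathsf{back}}

\title{A Short Proof for Ride Sharing with Unlimited Capacity\\ on Paths and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One vehicle of unlimited capacity has to travel between two prescribed nodes of an undirected graph
with nonnegative edge costs. On its way it must serve $h$ requests, each asking that an origin be
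visited before a destination. Fanelli and Greco proved that, on a path with $n$ nodes, a cheapest
such ride can be found in $O(h\log h+n)$ time. We give a short, self-contained proof of this theorem.
Cutting a ride at a single time step yields a lower bound on its cost, and an explicit ride attains
the bound. The resulting algorithm takes $O(h+n)$ time, with arithmetic on costs counted at unit
cost. Used as a subroutine, it solves the problem on cycles in $O(m^2(h+n))$ time, where $m$ is the
number of nodes that occur in requests.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a pickup and delivery problem, vehicles move objects between given locations of a network, and the
total travel cost is to be minimized. These problems are hard on general networks, so much work has
gone into simple topologies. The path is the most basic of them: it models an elevator, a rail, or a
single road.

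Fanelli and Greco~\cite{FG} studied the case of one vehicle that can carry any number of objects and
whose first and last nodes are prescribed. Let $n$ be the number of nodes and $h$ the number of
distinct requests. Their main theorem states that an optimal ride on a path can be computed in
$O(h\log h+n)$ time. They derived from it an algorithm for cycles, and they also showed that the
problem is $\mathbf{NP}$-hard on trees of maximum degree~3.

Their proof for paths separates an ``outer'' from an ``inner'' case, according to where the ride
starts and ends. The outer case is solved by rewriting the requests into a normal form. In the inner
case, six lemmas transform an optimal ride into a canonical one described by two parameters. Two more
theorems then restrict the parameters, and heap-based sweeps find the best values.

The purpose of this paper is to replace that analysis by a direct count, which treats all positions of
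the first and last node alike. For undirected graphs with nonnegative costs, and with unit-cost
arithmetic, we prove the following.
\begin{itemize}
\item[$\blacktriangleright$] On \emph{paths}, an optimal ride and its cost can be computed in $O(h+n)$
time (Theorem~\ref{thm:path}). This implies the main theorem of~\cite{FG}. The cost of a ride is
determined by its leftward moves. We bound these from below by cutting the ride at a visit to one end
of the path, and we write down a ride that meets the bound. The bound depends on a single node, and
all its values are obtained from running sums and maxima.

\item[$\blacktriangleright$] On \emph{cycles}, $O(m^2(h+n))$ time suffices, where $m$ is the number of
nodes that occur in requests (Theorem~\ref{thm:cycle}). The bound in~\cite{FG} is
$O(m^2(h\log h+n))$. Here we keep their idea of unrolling the cycle, and give a brief proof of the
reduction.
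\end{itemize}

\noindent Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:path} deals with paths and
Section~\ref{sec:cycle} with cycles. Section~\ref{sec:related} reviews earlier work and says which
ideas come from it, and Section~\ref{sec:conclusion} concludes.

\section{Ride Sharing Scenarios}\label{sec:prelim}

\subsection{Formal Framework}

We use the terminology of~\cite{FG}. Let $G=(V,E,w)$ be an undirected graph with a rational cost
$w(e)\geq 0$ on each edge. A \emph{ride} is a walk $\pi=\pi_1,\dots,\pi_\ell$ in $G$. Its
\emph{moves} are the steps from $\pi_i$ to $\pi_{i+1}$, and its \emph{cost} $w(\pi)$ is the total cost
of its moves. A \emph{request} is a pair $(s,t)$ of nodes, possibly equal. The ride \emph{satisfies}
$(s,t)$ if $\pi_i=s$ and $\pi_j=t$ for some $i\leq j$.

A \emph{scenario} $\R=\tuple{G,(s_0,t_0),\Req}$ specifies a graph, two nodes $s_0$ and $t_0$, and a
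nonempty set $\Req$ of requests. A ride is \emph{feasible} if it starts at $s_0$, ends at $t_0$, and
satisfies all requests in $\Req$. It is \emph{optimal} if it has minimum cost among the feasible
rides. We put $n=|V|$ and $h=|\Req|$. The \emph{terminals} are $s_0$, $t_0$, and the $m$ nodes that
occur in $\Req$. Every feasible ride visits every terminal.

Running times refer to a random access machine on which arithmetic operations and comparisons on
indices and costs take constant time.

\subsection{Basic Properties}

We record three elementary facts. The first holds in any graph and is immediate from the definitions.

\begin{fact}\label{fact:detour}
If a feasible ride contains consecutive nodes $u,v,u$ and $v$ is not a terminal, then replacing them
by $u$ gives a feasible ride with fewer moves and no larger cost.
\end{fact}

Now let $G$ be a path with nodes $1,\dots,n$ from left to right. A ride that goes from $a$ to $b$
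cannot skip a node, so it reaches the nodes between $a$ and $b$ for the first time in their order
along the path. This gives the second fact.

\begin{fact}\label{fact:between}
On a path, a ride that satisfies $(a,b)$ crosses every edge between $a$ and $b$ in the direction from
$a$ to $b$. It also satisfies every $(s,t)$ with $a\leq s\leq t\leq b$ or $a\geq s\geq t\geq b$.
\end{fact}

Let $x(v)$ be the total cost of the edges between $1$ and $v$, and let $\back(\pi)$ be the total cost
of the leftward moves of $\pi$. Along a ride from $s_0$ to $t_0$, the cost of the rightward moves
minus that of the leftward moves telescopes to $x(t_0)-x(s_0)$. This gives the third fact.

\begin{fact}\label{fact:back}
On a path, every ride $\pi$ from $s_0$ to $t_0$ has cost $w(\pi)=x(t_0)-x(s_0)+2\,\back(\pi)$.
\end{fact}

\section{Optimal Rides on Paths}\label{sec:path}

Throughout this section $G$ is a path. By Fact~\ref{fact:detour}, an end of the path that is not a
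terminal can be deleted without changing the optimal cost. We therefore assume that the nodes are
$1,\dots,n$ and that both $1$ and $n$ are terminals.

Call a ride \emph{ascending} if it satisfies $(1,n)$. A feasible ride visits both ends, so it is
ascending for at least one of the two ways of numbering the path. By Fact~\ref{fact:back}, it is thus
enough to minimize $\back$ over the ascending feasible rides.

\subsection{A one-parameter family of rides}

We write $v_1\mapsto v_2\mapsto\cdots$ for the ride that goes straight from each listed node to the
next. A leg $v\mapsto v$ has no moves. We identify the edge $\{v,v+1\}$ with the real interval
$[v,v+1]$, and for $U\subseteq[1,n]$ we let $w(U)$ be the total cost of the edges contained in $U$.

\begin{definition}\label{def:ride}
For each node $M\geq s_0$, put
\[
U_M=[t_0,n]\ \cup\ \bigcup\bigl\{\,[t,s] \;:\; (s,t)\in\Req,\ s>t,\ s>M\,\bigr\}
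\qquad\text{and}\qquad f(M)=x(M)+w(U_M).
\]
Let $[a_1,b_1],\dots,[a_k,b_k]$ be the connected components of $U_M$ from left to right. The last one
contains $[t_0,n]$, so $a_k\leq t_0$ and $b_k=n$; it may be the single point $n$. Define
\[
\pi^M\;=\;s_0\mapsto M\mapsto 1\mapsto b_1\mapsto a_1\mapsto b_2\mapsto a_2\mapsto\cdots
\mapsto b_k\mapsto a_k\mapsto t_0 .
\]
\end{definition}

The sets $[1,M]$ and $U_M$ may overlap, and an edge lying in both counts twice in $f(M)$.

\begin{lemma}\label{lem:upper}
For every node $M\geq s_0$, the ride $\pi^M$ is feasible and $\back(\pi^M)=f(M)$.
\end{lemma}

\begin{proof}
We apply Fact~\ref{fact:between} to each request $(s,t)\in\Req$. If $s\leq t$, it is satisfied on the
way from $1$ to $b_k=n$. If $t<s\leq M$, it is satisfied by the leg $M\mapsto 1$. Otherwise $[t,s]$
lies in a component $[a_j,b_j]$ of $U_M$, and the request is satisfied by the leg $b_j\mapsto a_j$.

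Since $s_0\leq M$, $1\leq b_1$, $a_j<b_{j+1}$ and $a_k\leq t_0$, the leftward moves are exactly those
of the legs $M\mapsto 1$ and $b_j\mapsto a_j$. Their total cost is $x(M)+w(U_M)$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every ascending feasible ride $\pi$, there is a node $M\geq s_0$ with $\back(\pi)\geq f(M)$.
\end{lemma}

\begin{proof}
Choose time steps $i\leq j$ with $\pi_i=1$ and $\pi_j=n$. Cut $\pi$ into $\pi'=\pi_1,\dots,\pi_i$ and
$\pi''=\pi_i,\dots,\pi_\ell$, and let $M$ be the largest node of $\pi'$. Then $M\geq s_0$.

The ride $\pi'$ satisfies $(M,1)$, so $\back(\pi')\geq x(M)$ by Fact~\ref{fact:between}. The ride
$\pi''$ visits $n$ and ends at $t_0$, so it satisfies $(n,t_0)$. It also satisfies every
$(s,t)\in\Req$ with $s>M$, because $\pi$ does and $\pi'$ never visits $s$. By
Fact~\ref{fact:between}, $\pi''$ crosses every edge of $U_M$ leftward. Hence
$\back(\pi)=\back(\pi')+\back(\pi'')\geq x(M)+w(U_M)$.
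\end{proof}

\subsection{The algorithm}

The two lemmas reduce the problem to minimizing $f$, which is what Algorithm~\ref{alg:path} does.

\begin{algorithm}[ht]
\KwIn{A scenario $\R=\tuple{G,(s_0,t_0),\Req}$ on a path}
\KwOut{A feasible ride of minimum cost}
Delete non-terminal ends of the path until both ends are terminals\;
\ForEach{of the two numberings $1,\dots,n$ of the remaining path}{
  Find a node $M\geq s_0$ that minimizes $f(M)$\;
  Build the ride $\pi^M$\;
}
\Return{the cheaper of the two rides}\;
\caption{\textsc{PathRide}}\label{alg:path}
\end{algorithm}

\begin{theorem}\label{thm:correct}
On every scenario over a path, \textsc{PathRide} returns an optimal ride.
\end{theorem}

\begin{proof}
Both rides built by the algorithm are feasible by Lemma~\ref{lem:upper}. Let $\pi$ be any feasible
ride on the remaining path. Take a numbering for which $\pi$ is ascending, and let $M$ be the node
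chosen for it. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $\back(\pi^M)=\min f\leq\back(\pi)$,
so $w(\pi^M)\leq w(\pi)$ by Fact~\ref{fact:back}.
\end{proof}

\begin{example}
Take $n=7$, unit costs, $s_0=3$, $t_0=5$ and $\Req=\{(4,1),(7,3),(1,7)\}$. The last request makes
every feasible ride ascending. We have $U_3=[1,7]$, $U_4=U_5=U_6=[3,7]$ and $U_7=[5,7]$, so the values
$f(3),\dots,f(7)$ are $8,7,8,9,8$. Hence $\pi^4=3\mapsto4\mapsto1\mapsto7\mapsto3\mapsto5$ is optimal,
with cost $2+2\cdot7=16$.\hfill$\lhd$
\end{example}

\subsection{Implementation and running time}

\begin{theorem}\label{thm:path}
For every scenario with $h$ requests on a path with $n$ nodes, an optimal ride and its cost can be
computed in $O(h+n)$ time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:correct}, it suffices to implement \textsc{PathRide} within this bound. Trimming
and renumbering the path take $O(h+n)$ time. Fix a numbering, and for $1\leq v<n$ let
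\[
r(v)=\max\bigl\{\,s \;:\; (s,t)\in\Req\cup\{(n+1,t_0)\},\ t\leq v\,\bigr\},
\]
where $\max\emptyset=0$ and the dummy pair $(n+1,t_0)$ accounts for the interval $[t_0,n]$. To compute
$r$, store at each node $t$ the largest $s$ paired with it, and take running maxima. By
Definition~\ref{def:ride},
\begin{equation}\label{eq:test}
[v,v+1]\subseteq U_M\quad\Longleftrightarrow\quad r(v)>v\ \text{ and }\ r(v)>M .
\end{equation}
Start with an array $B[1],\dots,B[n+1]$ of zeros and, for each $v$ with $r(v)>v$, add the cost of the
edge $[v,v+1]$ to $B[r(v)]$. By~\eqref{eq:test},
\[
f(M)=x(M)+B[M+1]+\dots+B[n+1].
\]
So prefix sums of the edge costs and suffix sums of $B$ give all values of $f$, and a minimizer $M$,
in $O(h+n)$ time overall.

The components of $U_M$ are the maximal runs of edges that pass the test~\eqref{eq:test}, together
with the point $n$ if no run contains it. One scan finds them. The ride $\pi^M$ crosses each edge at
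most twice leftward, hence at most three times rightward. It can therefore be listed node by node, and
its cost summed, in $O(n)$ time.
\end{proof}

\section{Optimal Rides on Cycles}\label{sec:cycle}

Now let $G$ be a cycle. Number its nodes $0,\dots,n-1$ in cyclic order with $s_0=0$. There are two
such numberings, one for each orientation.

\subsection{Unrolling the Cycle}

Consider the infinite path on $\mathbb{Z}$. Call the integer $v$ a \emph{copy} of the node
$v\bmod n$, and give each edge the cost of the corresponding edge of $G$. Reduction modulo $n$
\emph{projects} a ride on $\mathbb{Z}$ to a ride on $G$ of the same cost. Each ride on $G$ that starts
at $s_0$ is the projection of exactly one ride that starts at $0$, called its \emph{lift}. Changing
the orientation negates the lift.

A \emph{window} is a triple of integers $(\alpha,\beta,z)$ such that
\begin{itemize}
\item[(i)] $\alpha$ and $\beta$ are copies of terminals, $\alpha\leq0\leq\beta$, and $\beta-\alpha<3n$;
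\item[(ii)] every terminal has a copy in $[\alpha,\beta]$, and $z$ is a copy of $t_0$ in
$[\alpha,\beta]$.
\end{itemize}
For a terminal $v$, let $v^-$ and $v^+$ be its leftmost and rightmost copies in $[\alpha,\beta]$. Let
$\R(\alpha,\beta,z)$ be the scenario on the path $\alpha,\dots,\beta$ with first node $0$, last node
$z$, and requests $\{(s^-,t^+):(s,t)\in\Req\}$. By construction, each of its feasible rides projects
to a feasible ride for $\R$. The next lemma is the converse that we need.

\begin{lemma}\label{lem:window}
For some orientation and some window $(\alpha,\beta,z)$, the lift of some optimal ride for $\R$ is
feasible for $\R(\alpha,\beta,z)$.
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal ride with the fewest moves. Let $\alpha$, $\beta$ and $z$ be the smallest, the
largest and the last node of its lift, where the orientation is chosen so that the lift satisfies
$(\alpha,\beta)$.

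We first check that this triple is a window. Condition (ii) holds because $\pi$ is feasible, and
clearly $\alpha\leq 0\leq\beta$. At each of $\alpha$ and $\beta$ the lift starts, ends or turns back,
so both are copies of terminals by Fact~\ref{fact:detour} and the choice of $\pi$. Let $W$ be the
total cost of the cycle. Going around twice and continuing to $t_0$ is a feasible ride with cost at
most $3W$ and fewer than $3n$ moves. If $\beta-\alpha\geq3n$, then $\pi$ would have cost at least $3W$
and at least $3n$ moves, contrary to its choice. So (i) holds.

Now let $(s,t)\in\Req$. If $s^-\leq t^+$, the lift satisfies $(s^-,t^+)$ by Fact~\ref{fact:between}.
If $s^->t^+$, then
\[
s^-+n>t^++n>\beta\qquad\text{and}\qquad t^+-n<s^--n<\alpha .
\]
Thus $s^-$ and $t^+$ are the only copies of $s$ and $t$ in $[\alpha,\beta]$. As $\pi$ satisfies
$(s,t)$, its lift satisfies $(s^-,t^+)$.
\end{proof}

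\subsection{The Resulting Algorithm}

\begin{theorem}\label{thm:cycle}
For every scenario on a cycle with $n$ nodes, whose $h$ requests involve $m$ distinct nodes, an
optimal ride and its cost can be computed in $O(m^2(h+n))$ time.
\end{theorem}

\begin{proof}
For both orientations and all windows, solve $\R(\alpha,\beta,z)$ with \textsc{PathRide}, and return
the projection of the cheapest ride found. This projection is feasible, and it is optimal by
Lemma~\ref{lem:window}.

There are at most $3(m+2)$ candidates for each of $\alpha$ and $\beta$, and then at most three for
$z$. For each candidate, checking (i) and (ii) and building the scenario take $O(h+n)$ time. The
scenario has at most $3n$ nodes and $h$ requests, so by Theorem~\ref{thm:path} it is solved within the
same bound.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Bounded Capacity.}
Atallah and Kosaraju~\cite{AK} gave polynomial algorithms on paths for a vehicle of capacity one. For
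larger capacities, the problem on paths is $\mathbf{NP}$-hard if objects cannot be set down at
intermediate nodes~\cite{Guan,Bjelde}, and polynomial if they can~\cite{Guan,GZ}. Bounding the cost
of a route by counting how often each edge must be crossed in each direction is a standard technique
in this literature, and Lemma~\ref{lem:lower} is an instance of it.

\paragraph{Unlimited Capacity.}
The closest work is that of Fanelli and Greco~\cite{FG}, and several ingredients above are theirs.
They use symmetry to fix which end of the path is visited first. They merge overlapping leftward
requests and serve each merged interval by one backward pass. The rides $\pi^M$ are modeled on their
canonical rides, and the node $M$ in Lemma~\ref{lem:lower} is essentially their $\mathsf{rm}(\pi)$,
from which their sequence of transformations starts. Unrolling a cycle into a path of $3n$ nodes and
enumerating the extreme points of the ride is also their method.

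What we add is the observation that this one node already gives a tight lower bound, once $[1,M]$ and
$U_M$ are allowed to overlap. This makes the transformations, the second parameter, and the
distinction between outer and inner instances unnecessary. The saving of a logarithmic factor is a
by-product, as arrays indexed by nodes take the place of sorting and heaps.

Special cases were known earlier. De Paepe, Lenstra, Sgall, Sitters and Stougie~\cite{dP} showed that
the problem on a line is polynomial for one vehicle of unlimited capacity that returns to its starting
point. We rely on~\cite[Table~1]{LRS} for this statement. We have not seen their proof, and we claim
no priority over it for the case $s_0=t_0$. For a vehicle that travels from one end of the path to the
other, merging intervals is folklore; as we recall it, this case was posed as the problem ``Shopping''
at the 2014 ICPC Asia Regional Contest in Tokyo. None of the results in this section is used in our
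proofs.

\section{Conclusion}\label{sec:conclusion}

On a path whose ends are terminals, the optimal cost is the smaller, over the two numberings, of
\[
x(t_0)-x(s_0)+2\min_{M\geq s_0}\bigl(x(M)+w(U_M)\bigr).
\]
This formula follows from one cut of the ride and can be evaluated in linear time, which proves the
main theorem of~\cite{FG}. On cycles we still solve $O(m^2)$ path instances independently. It would be
interesting to know whether they can share enough work to reach a near-linear bound.

\begin{thebibliography}{9}

\bibitem{AK}
M.~J. Atallah and S.~R. Kosaraju.
Efficient solutions to some transportation problems with applications to minimizing robot arm travel.
\emph{SIAM Journal on Computing}, 17(5), 1988.

\bibitem{Bjelde}
A.~Bjelde, J.~Hackfeld, Y.~Disser, C.~Hansknecht, M.~Lipmann, J.~Mei{\ss}ner, M.~Schl\"oter,
K.~Schewior, and L.~Stougie.
Tight bounds for online TSP on the line.
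\emph{ACM Transactions on Algorithms}, 17(1):3:1--3:58, 2021.

\bibitem{FG}
A.~Fanelli and G.~Greco.
Ride sharing with a vehicle of unlimited capacity.
In \emph{Proc.\ MFCS 2016}, LIPIcs 58, pages 36:1--36:14, 2016.
Our comparisons refer to the full version, arXiv:1507.02414.

\bibitem{Guan}
D.~J. Guan.
Routing a vehicle of capacity greater than one.
\emph{Discrete Applied Mathematics}, 81:41--57, 1998.

\bibitem{GZ}
D.~J. Guan and X.~Zhu.
Multiple capacity vehicle routing on paths.
\emph{SIAM Journal on Discrete Mathematics}, 11(4), 1998.

\bibitem{LRS}
A.~Lauerbach, K.~Reiter, and M.~Schmidt.
The complexity of counting turns in the line-based dial-a-ride problem.
arXiv:2409.15192, 2024.

\bibitem{dP}
W.~E. de Paepe, J.~K. Lenstra, J.~Sgall, R.~A. Sitters, and L.~Stougie.
Computer-aided complexity classification of dial-a-ride problems.
\emph{INFORMS Journal on Computing}, 16(2):120--132, 2004.

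\end{thebibliography}

\end{document}
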